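\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\X}{\mathbf{X}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Hm}{\mathbf{H}}
\newcommand{\Sm}{\mathbf{S}}
\newcommand{\pf}{\par\noindent\textit{Proof:} }
\newcommand{\eop}{\hspace*{\fill}\rule{2mm}{2mm}\par\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Price of Not Knowing the Rating Model\\ in Recommendation Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of an arbitrary $n\times n$ binary rating matrix that is observed through row and column permutations, erasures, and errors. No block, rank, or smoothness assumption is made. One filter must compete, for every matrix, with the best estimator that knows the matrix up to the permutations. Equivalently, it must compete with the Bayes estimator of every exchangeable rating model. Let the competitor see $c\ln(n)/C$ ratings per row, where $C$ is the capacity of the noise channel. If the filter sees $n^\theta$ ratings per row, $0<\theta<1$, we show that its minimax excess bit error rate converges to $(1-\frac{1+\theta}{2c})_+$ for $c\le1$, and to $\frac12\min\{1,c-\theta\}$ for $c\ge1$. When the two see comparable amounts of data, the excess jumps at $c=1/2$. Below this value, any fixed percentage of extra ratings drives it to zero. Above this value it tends to $1/2$: the competitor can be almost perfect while every filter is no better than a coin toss. In all these cases, block constant matrices are asymptotically the worst.
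\end{abstract}

\section{Introduction}

Guarantees for recommendation systems usually begin with a model of the ratings. Aditya, Dabeer and Dey \cite{add1}, \cite{add2} took the rating matrix to be block constant, viewed it as a codeword, and found the cluster size needed for exact recovery. Their model has since been used to analyze popularity based filters \cite{barman} and trade-offs between time and data \cite{xu}. Minimax rates for block constant matrices are given in \cite{gao}. Other work assumes low rank \cite{candes} or a regular latent variable model \cite{borgs}. As observed in the conclusion of \cite{add2}, good models are rarely available in applications. This raises the question of how much a filter loses by not having one.

In this paper we keep the channel of \cite{add1} and drop the assumption on its input. An arbitrary binary matrix $\M$ is processed as follows.
\begin{enumerate}
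\item Its rows and its columns are shuffled at random.
\item Each entry is flipped with probability $p$.
\item Each entry is kept with probability $q$ and erased otherwise.
\end{enumerate}
We compare two parties who try to estimate the shuffled matrix. The \emph{informed estimator} knows $\M$, but not the permutations. It is at least as good as the Bayes estimator of any model that treats all buyers alike and all items alike. The \emph{filter} knows nothing about $\M$, but may be given more ratings. Its \emph{regret} is the largest amount, over all $\M$, by which its bit error rate exceeds that of the informed estimator.

This is a matrix version of the compound decision problem of Robbins \cite{robbins}, with a benchmark that knows the parameters up to order \cite{greenshtein}. Adaptation is known within particular families, such as block models with a fixed number of communities \cite{abbe}. Empirical Bayes matrix completion \cite{matsuda} fits a parametric prior. We know of no earlier determination of the regret over all rating models.

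The regret changes when the informed estimator has order $\ln n$ ratings per row. Suppose that these ratings can carry $c\ln n$ nats. We prove the following.
\begin{itemize}
\item If the filter has $n^{\theta}$ ratings per row, the limiting regret is given by an explicit formula, for every $c>0$ and $0<\theta<1$ (Theorem \ref{thm:main}). For $1/2<c<1$, it is zero exactly when $\theta\ge 2c-1$. Thus logarithmically many ratings together with the right model can be worth polynomially many ratings without it.
\item If $c<1/2$, the model is worth almost nothing. A single filter, given any fixed percentage of extra ratings, asymptotically matches the Bayes estimators of all exchangeable models at once (Theorem \ref{thm:jump}, Part 1).
\item If $c>1/2$, the regret takes its largest possible value $1/2$, even when the filter has a fixed percentage of extra ratings (Theorem \ref{thm:jump}, Part 2).
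\end{itemize}
The value $1/2$ of $c$ has a simple explanation. The informed estimator can resolve about $n^c$ kinds of rows and $n^c$ kinds of columns. It can therefore use a table with $n^{2c}$ entries, while only $n^{1+o(1)}$ ratings are available to learn that table. The exact formula needs more, because rows and columns compete for the same ratings. We express this competition as a family of linear inequalities, and solve the resulting extremal problem with a matching argument.

Section \ref{sec:model} defines the regret. Section \ref{sec:main} contains the results and their proofs, and Section \ref{sec:con} lists what remains open.

\section{Model and Notation}
\label{sec:model}

Let $\M\in\{0,1\}^{n\times n}$, let $\sigma,\tau$ be independent uniform permutations of $[n]=\{1,\dots,n\}$, and put $X_{ij}=M_{\sigma(i)\tau(j)}$. Passing $\X$ through a binary symmetric channel $W$ with fixed error probability $p\in[0,1/2)$ gives $\Z$. Each position belongs to the observed set $G$ independently with probability $q$, which we call the \emph{sampling rate}. The observation $\Y$ equals $\Z$ on $G$ and is erased elsewhere. Let $C$ be the capacity of $W$ in nats, and define
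\[
q_c=\frac{c\ln n}{Cn}.
\]

A filter $\psi$ is a possibly randomized map from $\Y$ to a binary matrix. It may depend on $n$, $p$ and the sampling rates. With $d$ the normalized Hamming distance, set
\[
P_b(\psi,\M,q)=E\,d(\psi(\Y),\X),\qquad P_b^*(\M,q)=\min_\psi P_b(\psi,\M,q).
\]
The second quantity is the bit error rate of the informed estimator. The minimax regret is
\[
R_n(q,q')=\min_\psi\max_{\M}\left[P_b(\psi,\M,q')-P_b^*(\M,q)\right].
\]
The zero matrix shows that $R_n\ge0$, and coin tossing shows that $R_n\le1/2$. Since ratings can be discarded, $P_b^*$ is nonincreasing in $q$ and $R_n$ is nonincreasing in $q'$.

A law of $\X$ is \emph{exchangeable} if it is invariant under row permutations and under column permutations. Every such law is a mixture of the laws obtained from fixed matrices $\M$. The error of a given filter is linear in the mixture, and the Bayes error is concave. Hence $R_n$ is also the minimax excess over the Bayes error, taken over all exchangeable laws.

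For $A,B\subseteq[n]$, let $\Gamma(A,B)$ be the set of positions whose row is in $A$ or whose column is in $B$. If $|A|=xn$ and $|B|=yn$, its density is $\gamma(A,B)=x+y-xy$. For a binary matrix $\X'$, put
\[
\imath_{A,B}(\X')=\sum_{e\in G\cap\Gamma(A,B)}\ln\big(2W(Y_e|X'_e)\big).
\]
We write $x_+=\max\{x,0\}$ and
\[
D_n=n(\ln n)^{2/3},\qquad g=\min\{c,1\},\qquad \Psi(c,T)=\min\left\{1,\frac{(c+g-T)_+}{g}\right\}.
\]
Parameters such as $p,c,\delta$ are fixed as $n\to\infty$. Implied constants may depend on them, except that the constant in $O(\delta)$ depends only on $p$ and $c$. No implied constant depends on $\M$. ``With high probability'' means with probability $1-o(1)$.

\section{Main Results}
\label{sec:main}

Sections \ref{sec:known} and \ref{sec:unknown} study a family of block constant matrices, first with the block values known and then with them unknown. This gives the lower bounds on the regret. Sections \ref{sec:describe} and \ref{sec:info} treat arbitrary matrices and give the upper bounds. The pieces are combined in Section \ref{sec:regret}.

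\subsection{Bit Error Rate When the Matrix is Known}
\label{sec:known}

We begin with a concentration bound that is used in both directions.

\begin{lemma}
\label{lem:typ}
At sampling rate $q_c$, for every fixed $\X$, with high probability
\begin{equation}
\label{eq:typ}
\left|\imath_{A,B}(\X)-c\,\gamma(A,B)\,n\ln n\right|\le D_n\quad\text{for all }A,B\subseteq[n].
\end{equation}
\end{lemma}
\pf The variables $1(e\in G)\ln(2W(Z_e|X_e))$ are independent and bounded. Each has mean $q_cC$, and their total variance is $O(n\ln n)$. By Bernstein's inequality, a given pair $A,B$ violates \eqref{eq:typ} with probability $\exp(-\Omega(n(\ln n)^{1/3}))$. There are $4^n$ pairs. \eop

Given $\alpha,a,b\in(0,1)$, define the \emph{ensemble} $(\alpha,a,b)$ as follows. There are $r=\lceil n^a\rceil$ \emph{data types} and $r_0=\lceil\ln^3n\rceil$ \emph{pilot types} for rows, and $t=\lceil n^b\rceil$ types for columns. A total of $\lfloor\alpha n\rfloor$ rows get uniform data types, the other rows get uniform pilot types, and the columns get uniform types, all independently. A table $\Theta$ of independent fair bits has one cell for each pair of a row type and a column type, and $\M$ is read from this table. We write $u_i,v_j$ for the types after shuffling, so that $X_{ij}=\Theta(u_i,v_j)$.

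\begin{proposition}
\label{prop:known}
If $a<c$ and $\alpha a+b<c$, then $E\,P_b^*(\M,q_c)\to0$ for the ensemble $(\alpha,a,b)$.
\end{proposition}
\pf An assignment $(u',v')$ of types defines a matrix $X'_{ij}=\Theta(u'_i,v'_j)$ and the sets $A=\{i:u'_i\ne u_i\}$ and $B=\{j:v'_j\ne v_j\}$. We first show that, with high probability, all assignments satisfy
\begin{equation}
\label{eq:corr}
\sum_{e\in\Gamma(A,B)}(-1)^{X_e+X'_e}\le \frac{6n^2}{\sqrt{\ln n}}.
\end{equation}

Treat the true data rows and the true pilot rows separately, and let $\rho\in\{r,r_0\}$ be the number of row types in the part considered. With high probability each of these types is used at most $2n/\rho$ times, and each column type at most $2n/t$ times. For fixed $v'$, the sum over this part is a sum over $i$ of a function of $(u_i,u'_i)$. In maximizing it, we may therefore take $u'_i$ to be a function of $u_i$. We may then take $v'_j$ to be a function of $v_j$. There are $\exp(O((\rho+t)\ln n))$ such pairs of functions.

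Each pair induces a map $\Phi$ on cells, and the sum becomes
\[
\sum_{z:\,\Phi(z)\ne z}w_z(-1)^{\Theta(z)+\Theta(\Phi(z))},\qquad 0\le w_z\le\frac{4n^2}{\rho t},
\]
with at most $\rho t$ terms. In the graph with edges $\{z,\Phi(z)\}$, no subgraph has more edges than vertices, so the graph is 3-colorable. Given the bits of two colors, the terms with $z$ of the third color are independent and centered. By Hoeffding's inequality, the sum exceeds $3n^2/\sqrt{\ln n}$ with probability at most $3\exp(-\rho t/(32\ln n))$. Since $\min\{\rho,t\}/\ln^2n\to\infty$, a union bound proves \eqref{eq:corr}.

Fix types and a table for which \eqref{eq:corr} holds. The estimator outputs $\X'$ for any assignment that has $\lfloor\alpha n\rfloor$ data rows and satisfies \eqref{eq:typ} with $\X'$ in place of $\X$. By Lemma \ref{lem:typ}, the true assignment qualifies with high probability. For any other assignment, with $|A|=xn$ and $|B|=yn$,
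\[
E\exp\big(\imath_{A,B}(\X')\big)=\prod_{e\in\Gamma(A,B)}\left(1+q_c(1-2p)^2(-1)^{X_e+X'_e}\right)\le n^{o(n)}
\]
by \eqref{eq:corr}. By Markov's inequality, it qualifies with probability at most $n^{-cn(x+y-xy)+o(n)}$. There are at most $8^nr_0^nr^{n\min\{x,\alpha\}}t^{yn}$ admissible assignments with these values of $x,y$. So the probability that one of them qualifies is at most $n^{-nf(x,y)+o(n)}$, where
\[
f(x,y)=c(x+y-xy)-a\min\{x,\alpha\}-by.
\]

On $[0,\alpha]\times[0,1]$, the function $f$ is affine in each variable. It vanishes at the origin, and its other corner values $\alpha(c-a)$, $c-b$, $c-\alpha a-b$ are positive. For $x\ge\alpha$ it is nondecreasing in $x$. Hence $f(x,y)\ge\kappa\max\{x,y\}$ for some $\kappa>0$. For each $\delta>0$, with high probability every qualifying assignment thus has $x,y<\delta$, and then $d(\X',\X)\le2\delta$. \eop

\subsection{Bit Error Rate When the Matrix is Unknown}
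\label{sec:unknown}

A filter cannot predict a cell that it has never observed. If the data cells are too many, it also cannot use the data rows to identify the columns, and then it may fail on the pilot rows as well.

\begin{proposition}
\label{prop:unknown}
For the ensemble $(\alpha,a,b)$, the following hold uniformly over all filters $\psi$.
\begin{enumerate}
\item If $q'n^2=n^{T+o(1)}$ with $T<a+b$, then $E\,P_b(\psi,\M,q')\ge\alpha/2-o(1)$.
\item If $a+b>1$ and $c'(1-\alpha)<b$, then $E\,P_b(\psi,\M,q_{c'})\ge1/2-o(1)$.
\end{enumerate}
\end{proposition}
\pf Fix a position $(i,j)$, and suppose that $i$ is a data row. The expected number of positions in its cell is at most $(1+n/r)(1+n/t)=O(n^{2-a-b})$. In Part 1, none of them is observed, with high probability. In that case $X_{ij}$ is a fair bit independent of $\Y$. This proves Part 1, and it also settles the data rows in Part 2, where $T=1$.

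Now let $i$ be a pilot row in Part 2, and choose $c'(1-\alpha)<b_1<b_2<b$. With high probability the following hold.
\begin{itemize}
\item[(i)] Position $(i,j)$ is erased, and row $i$ and the rows observed in column $j$ have distinct types.
\item[(ii)] The number $k$ of pilot rows observed in column $j$ satisfies $kC\le b_1\ln n$.
\item[(iii)] No data cell observed in column $j$ is observed in another column.
\end{itemize}
Indeed, types collide in (i) with probability $O(\ln^2n/r_0)$, (ii) is the law of large numbers, and the expected number of violations of (iii) is $O(n^{1-a-b}\ln^2n)$.

Modify the experiment by replacing the ratings of column $j$ in data rows with fresh fair bits. Given types and a set $G$ that satisfy (i) and (iii), this does not change the law of $(\Y,X_{ij})$. The error probability therefore changes by $o(1)$.

In the modified experiment, reveal the row types and the pilot part of $\Theta$. Condition on row types and a set $G$ that satisfy (i) and (ii). The posterior law $(w_v)$ of $v_j$ now depends only on the $k$ pilot ratings in column $j$ and the corresponding $k$ rows of $\Theta$. By (i), it is independent of the row $\Theta(u_i,\cdot)$. The posterior mean of $X_{ij}$ is $\sum_vw_v\Theta(u_i,v)$, and
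\[
E\Big(\sum_vw_v\Theta(u_i,v)-\frac12\Big)^2=\frac14E\sum_vw_v^2\le\frac14E\max_vw_v.
\]
Here $E\max_vw_v$ is the probability of correctly decoding one of $t$ equally likely words from $k$ uses of $W$. We bound it by the usual strong converse argument \cite{wolfowitz}. By (ii) and Chebyshev's inequality, the likelihood of the transmitted word exceeds $2^{-k}n^{b_2}$ with probability $o(1)$. The remaining outcomes contribute at most $n^{b_2}/t=o(1)$ to the probability of correct decoding. So the posterior mean tends to $1/2$ in probability, and every estimate of $X_{ij}$ errs with probability $1/2-o(1)$. \eop

\subsection{A Short Description of the Informed Estimator}
\label{sec:describe}

We now let $\M$ be arbitrary and take the sampling rate to be $q_c$. Our aim is to imitate the informed estimator with a matrix from a small family that does not depend on $\M$.

First we make the row and column labels nearly independent by revealing a few of them. This device is due to Montanari \cite{montanari} and to Raghavendra and Tan \cite{raghavendra}. Let $i_1,i_2,\dots$ be independent uniform indices. Conditionally on these indices, the chain rule gives, for each $j$,
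\[
\sum_{0\le s<\lceil\ln^2n\rceil}I\big(\sigma(i_{s+1});\tau(j)\,\big|\,\Y,\sigma(i_1),\dots,\sigma(i_s)\big)\le\ln n.
\]
Hence there are $s\le\ln^2n$ and fixed indices $i_1,\dots,i_s$ such that $F=(\Y,\sigma(i_1),\dots,\sigma(i_s))$ satisfies $n^{-2}\sum_{i,j}I(\sigma(i);\tau(j)|F)\le1/\ln n$. Let $\mu_i$ and $\nu_j$ be the laws of $\sigma(i)$ and $\tau(j)$ given $F$. Let $\xi_{ij}$ be the total variation distance between their joint law given $F$ and $\mu_i\times\nu_j$. By Pinsker's inequality,
\begin{equation}
\label{eq:pin}
n^{-2}\sum_{i,j}E\,\xi_{ij}=o(1).
\end{equation}

Next we measure how much is known about each label. Fix $\delta\in(0,1/4)$, and let $\mathcal K$ be the set of multiples of $\delta$ in $[0,1+\delta)$. The \emph{level} of $u\in[n]$ for row $i$ is the least $k\in\mathcal K$ with $\mu_i(u)\le n^{k-1}$. At most $n^{1-(k-\delta)_+}$ elements have level $k$. Let $k_i$ be the level of the true label $\sigma(i)$, and put $I_i=(k_i-\delta)_+\in[0,1)$. Define $l_j$ and $J_j$ in the same way for the columns.

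\begin{lemma}
\label{lem:budget}
With high probability, for all $A,B\subseteq[n]$,
\begin{equation}
\label{eq:budget}
\sum_{i\in A}I_i+\sum_{j\in B}J_j\le c\,\gamma(A,B)\,n+\frac{2D_n}{\ln n}.
\end{equation}
\end{lemma}
\pf Fix $A$, $B$, the values of the revealed labels, and levels on $A$ and $B$ that violate \eqref{eq:budget}. There are $e^{O(n)}$ such choices. For each choice, the set $L_i$ of labels with the prescribed level for row $i$ is a function of $\Y$ alone. We take it to be empty if $\Y$ is incompatible with the revealed values. The same applies to the sets $L'_j$ for the columns. Let $\mathcal E$ be the event that $\sigma(i)\in L_i$ for all $i\in A$, that $\tau(j)\in L'_j$ for all $j\in B$, and that $\imath_{A,B}(\X)\le c\gamma(A,B)n\ln n+D_n$.

Consider a second law $P'$. Under it, $\sigma$ and $\tau$ are independent uniform maps from $[n]$ to $[n]$, the observed ratings in $\Gamma(A,B)$ are fresh fair bits, and the other ratings are generated as before. Since $n^n/n!\le e^n$, the true law has density at most $\exp(2n+\imath_{A,B}(\X))$ with respect to $P'$. Under $P'$, the labels on $A$ and $B$ are uniform, mutually independent, and independent of $\Y$. The bound on the sizes of the level sets gives
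\[
P'(\mathcal E)\le n^{-\sum_AI_i-\sum_BJ_j}.
\]
Thus $\Pr(\mathcal E)\le e^{2n-D_n}$. Since $D_n/n\to\infty$, a union bound and Lemma \ref{lem:typ} finish the proof. \eop

Imitating the informed estimator at position $(i,j)$ will take a table with about $n^{I_i+J_j}$ cells. The next lemma bounds the number of positions at which this is too large. It is the source of the function $\Psi$.

\begin{lemma}
\label{lem:match}
Let $\eta>0$. Suppose that numbers $I_i,J_j\in[0,g]$ satisfy
\[
\sum_{i\in A}I_i+\sum_{j\in B}J_j\le\big(c\,\gamma(A,B)+\eta^2\big)n\quad\text{for all }A,B.
\]
Then, for every $T$, the fraction $\phi$ of pairs $(i,j)$ with $I_i+J_j\ge T$ is at most $\eta+\Psi(c,T-\eta)$.
\end{lemma}
\pf We may assume that $\phi>\eta$, which forces $T\le2g$. View these pairs as the edges of a bipartite graph. By symmetry, assume that there are at least as many non-isolated columns as non-isolated rows. Let $B$ be the set of non-isolated columns, with $|B|=yn$. Let $A$ be the set of rows of a maximum matching, with $|A|=xn$. All degrees are at most $yn$, and K\"onig's theorem gives a vertex cover of size $xn$. Hence $\phi\le xy$, and in particular $y>\eta$.

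Each matched pair contributes at least $T$ to the sum over $A$ and $B$. Each unmatched column of $B$ has a neighbor, so it contributes at least $T-g$. Therefore
\[
xT+(y-x)(T-g)\le c(x+y-xy)+\eta y.
\]
Put $\phi_0=(c+g-T+\eta)/g$, so that $\phi_0\ge(c-g)/g\ge0$. The last inequality reads $x(g-c+cy)\le gy\phi_0$. Suppose that $xy>\phi_0$. Then $g-c+cy<gy^2$, that is,
\[
(1-y)(c-g-gy)>0.
\]
This gives $y<(c-g)/g\le\phi_0<xy$, which is impossible. So $\phi\le\min\{1,\phi_0\}=\Psi(c,T-\eta)$. \eop

\begin{proposition}
\label{prop:describe}
Fix $c>0$, $T\in[1,2)$ and $\delta\in(0,1/4)$. There is a family $\mathcal H$ of binary matrices with $\ln|\mathcal H|=O(n^{T-\delta}+n\ln n)$ such that, for every $\M$,
\[
E\min_{\Hm\in\mathcal H}d(\Hm,\X)\le P_b^*(\M,q_c)+\tfrac12\Psi(c,T)+O(\delta)+o(1).
\]
\end{proposition}
\pf Let $L=\lceil\delta^{-2}\rceil$ and $N_k=\lceil n^{k+\delta}\rceil$. Call $(k,l)\in\mathcal K^2$ \emph{cheap} if $k+l\le T-3\delta$. A member of $\mathcal H$ is specified by
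\begin{itemize}
\item a binary table indexed by the union of the sets $[N_k]\times[N_l]$ over the cheap pairs $(k,l)$;
\item for each row and each column, a level $k\in\mathcal K$ and $L$ indices in $[N_k]$;
\item one default bit.
\end{itemize}
If the levels of row $i$ and column $j$ form a cheap pair, entry $(i,j)$ is the majority of the $L^2$ table entries selected by their indices, with ties giving $0$. Otherwise it is the default bit. The bound on $|\mathcal H|$ follows by counting.

We construct a random member of $\mathcal H$ that is close to $\X$. Only its existence matters, so the construction may use $\M$, $\sigma$, $\tau$ and $F$. Give the rows and columns the levels $k_i$ and $l_j$. Draw independent uniform labels $U_1,U_2,\dots$ and $V_1,V_2,\dots$ in $[n]$, and put $M_{U_sV_{s'}}$ in cell $(s,s')$ of the table.

The indices are chosen by rejection sampling from these shared sequences, as in \cite{harsha}. If $U_s$ has level $k_i$ for row $i$, that row accepts $s$ with probability $n^{1-k_i}\mu_i(U_s)\le1$. Otherwise it rejects $s$. Let $w_i$ be the $\mu_i$-mass of level $k_i$, and let $\tilde\mu_i$ be $\mu_i$ conditioned on that level. Each index is accepted independently with probability $w_in^{-k_i}$, and the accepted labels are i.i.d.\ with law $\tilde\mu_i$. Row $i$ takes its first $L$ accepted indices. Columns do the same with the labels $V_s$ and the laws $\tilde\nu_j$.

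Since $\sigma(i)$ has law $\mu_i$ given $F$, we have $\Pr(w_i<1/\ln n)\le|\mathcal K|/\ln n$. When $w_i\ge1/\ln n$, the expected number of accepted indices in $[N_{k_i}]$ is at least $n^\delta/\ln n$. So the $L$ indices lie in $[N_{k_i}]$ with high probability. Rows and columns for which this fails get arbitrary indices, at an expected cost of $o(1)$ in distance.

For every position, cheap or not, let $\hat m_{ij}$ be the average of the $L^2$ entries of $\M$ at the accepted labels. Given $(F,\sigma,\tau)$, its law depends only on $(F,k_i,l_j)$. Its mean is
\[
m_{ij}=\sum_{u,v}\tilde\mu_i(u)M_{uv}\tilde\nu_j(v).
\]
Its variance is at most $1/L\le\delta^2$, because two terms are independent unless they share an index.

Consider the estimate $1(\hat m_{ij}>1/2)$ of $X_{ij}$. Given $F$, replace the law of $(\sigma(i),\tau(j))$ by $\mu_i\times\nu_j$. This changes the error probability by at most $\xi_{ij}$. Under the product law, given the two levels, $X_{ij}$ has mean $m_{ij}$ and is independent of $\hat m_{ij}$. The error probability is then at most
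\[
\min\{m_{ij},1-m_{ij}\}+2E|\hat m_{ij}-m_{ij}|\le\min\{m_{ij},1-m_{ij}\}+2\delta.
\]
By concavity, averaging over the levels gives at most $\min\{\bar m,1-\bar m\}+2\delta$, where $\bar m=\sum_{u,v}\mu_i(u)M_{uv}\nu_j(v)$. Moreover, $\bar m$ is within $\xi_{ij}$ of $\Pr(X_{ij}=1|F)$. So the error probability exceeds the Bayes error given $F$ by at most $2\xi_{ij}+2\delta$. As $F$ contains $\Y$, \eqref{eq:pin} shows that the cheap positions contribute at most $P_b^*(\M,q_c)+2\delta+o(1)$ to the expected distance.

Let the default bit be the majority of $\X$ over the other positions, so that at most half of them are wrong. These positions have $I_i+J_j>T-5\delta$. Assume \eqref{eq:budget}. Applying it with $A=\{i:I_i>c+\delta\}$ and $B=\emptyset$ shows that $|A|=o(n)$, and the same holds for columns. Apart from these rows and columns, the positions in question satisfy
\[
\min\{I_i,g\}+\min\{J_j,g\}\ge T-7\delta.
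\]
For large $n$, Lemma \ref{lem:match} applies to these truncated values with $\eta=\delta$. The fraction of positions that are not cheap is therefore at most $\delta+\Psi(c,T-8\delta)+o(1)=\Psi(c,T)+O(\delta)+o(1)$. \eop

\subsection{Information About the Matrix Below the Threshold}
\label{sec:info}

Proposition \ref{prop:describe} spends order $n\ln n$ nats on the indices. This is too much when the filter has only slightly more ratings than the informed estimator. For that case we show that the ratings say little about $\M$. The proof applies the soft covering idea of Wyner \cite{wyner}, first to the rows and then to the columns.

\begin{proposition}
\label{prop:info}
At sampling rate $q_{c'}$ with $c'<1/2$, we have $I(\M;\Y)=O(D_n)$, uniformly over all laws of $\M$.
\end{proposition}
\pf Choose $c'<c_1<c_2<1/2$, and put $\Delta=c_1\ln(n)/C$ and $r=\lceil n^{c_2}\ln^3n\rceil$. Obtain $G^\circ$ from $G$ by deleting all positions in rows or columns with more than $\Delta$ ratings. By the Chernoff bound, $E|G\setminus G^\circ|=o(n)$, so the deleted ratings carry $o(n)$ nats. Since $G$ is independent of $\M$, we may fix $G$ and consider only the ratings on $G^\circ$.

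A \emph{template} is a matrix $\Sm$ over $\{0,1,*\}$ with at most $n$ rows and at most $n$ columns. Set $W(0|*)=W(1|*)=1/2$, and define
\[
P_{\Sm}(y)=E\prod_{(i,j)\in G^\circ}W(y_{ij}|S_{u_iv_j}),
\]
where the $u_i$ and $v_j$ are independent uniform row and column indices of $\Sm$. The true law $P$ of the ratings given $\M$ satisfies $P\le e^{2n}P_{\M}$.

We claim that there is $\eta>0$ with the following property for large $n$. For each template $\Sm$ and integer $k\ge1$, there is a template $\Sm'$ with $2r$ rows and the same number of columns such that
\begin{equation}
\label{eq:dom}
P_{\Sm}\le8^n2^{(\Delta+1)k}P_{\Sm'}+\lambda,
\end{equation}
where $\lambda$ is a nonnegative measure of mass at most $2^nn^{-\eta k}$.

To prove this, take a tuple $v$ of $\ell\le\Delta$ columns of $\Sm$ and a word $y\in\{0,1\}^\ell$. Put $W_u=\prod_{s=1}^\ell W(y_s|S_{uv_s})$, and let $\pi_{\Sm}(y|v)$ be the average of $W_u$ over the rows $u$. Write $\pi_{\Sm}=\pi^-+\pi^+$, where $\pi^+$ collects the terms with $2^\ell W_u>n^{c_2}$. When $y$ is generated from row $u$, $\ln(2^\ell W_u)$ is a sum of at most $\Delta$ independent bounded terms, with total mean at most $c_1\ln n$. By Hoeffding's inequality, $\sum_y\pi^+(y|v)\le n^{-\eta}$ for a constant $\eta>0$.

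Sample $r$ rows of $\Sm$ independently and uniformly. The variable $n^{-c_2}2^\ell W_u1(2^\ell W_u\le n^{c_2})$ lies in $[0,1]$. If $\pi^-(y|v)>2^{-\ell}$, its mean exceeds $n^{-c_2}$. Its sample average is then below half its mean with probability at most $\exp(-\ln^3(n)/8)$. There are only $\exp(O(\ln^2n))$ pairs $(v,y)$, so some sample avoids all these events. Let $\Sm'$ consist of this sample together with $r$ rows of $*$'s. Then, for all $(v,y)$,
\[
\pi^-\le4\pi_{\Sm'},\qquad \pi^+\le1\le2^{\Delta+1}\pi_{\Sm'}.
\]
Given the column indices $v_j$, the law $P_{\Sm}$ is a product of $n$ factors $\pi^-+\pi^+$, one for each row. Expand this product into $2^n$ terms. A term with at most $k$ factors $\pi^+$ is at most $4^n2^{(\Delta+1)k}\prod\pi_{\Sm'}$. Every other term has mass at most $n^{-\eta k}$. Averaging over the $v_j$ gives \eqref{eq:dom}.

Apply \eqref{eq:dom} to $\M$ with $k=\lceil n(\ln n)^{-2/3}\rceil$. Then apply its column version to the resulting template, with $k=\lceil n(\ln n)^{-1/3}\rceil$. The first step has a multiplier $\exp(O(n(\ln n)^{1/3}))$ and a remainder of mass $\exp(-\Omega(n(\ln n)^{1/3}))$. The second has a multiplier $\exp(O(D_n))$ and a remainder of mass $\exp(-\Omega(D_n))$. We obtain a $2r\times2r$ template $\Sm''$ with
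\[
P\le KP_{\Sm''}+\lambda',\qquad \ln K=O(D_n),
\]
where $\lambda'$ has mass at most $e^{-n}$ for large $n$.

Let $Q$ be the average of $P_{\Sm}$ over all $2r\times2r$ templates. Their number is $N=3^{4r^2}=e^{o(n)}$, since $c_2<1/2$. Where $P\le2KP_{\Sm''}$, we have $P/Q\le2KN$. Elsewhere $P\le2\lambda'$, so that set has probability at most $2e^{-n}$. On it $P/Q\le N2^{n^2}$, because one template consists entirely of $*$'s. Hence $D(P\|Q)=O(D_n)$ for every $\M$. As $Q$ does not depend on $\M$, this bounds the mutual information. \eop

\subsection{Regret Under an Unknown Model}
\label{sec:regret}

We can now determine the regret. The first theorem covers a filter with many more ratings than the informed estimator.

\begin{theorem}
\label{thm:main}
Fix $c>0$ and $0\le\theta<1$. Suppose that $q'n=n^{\theta+o(1)}$ and $q'n/\ln n\to\infty$. Then
\[
\lim_{n\to\infty}R_n(q_c,q')=\frac12\Psi(c,1+\theta)=
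\begin{cases}
\left(1-\dfrac{1+\theta}{2c}\right)_+, & c\le1,\\[3mm]
\dfrac12\min\{1,c-\theta\}, & c\ge1.
\end{cases}
\]
\end{theorem}
\pf Put $T=1+\theta$. For the upper bound, take $\mathcal H$ from Proposition \ref{prop:describe}. Let the filter output a member of $\mathcal H$ with the fewest disagreements with the observed ratings. The hypotheses on $q'$ give $\ln|\mathcal H|=o(q'n^2)$.

Given $\X$, the number of disagreements of a fixed $\Hm$ is a sum of independent indicators, with mean
\[
q'n^2\big(p+(1-2p)\,d(\Hm,\X)\big).
\]
It deviates from this mean by more than $\delta q'n^2$ with probability at most $2\exp(-\delta^2q'n^2/3)$. By a union bound, with high probability the distance of the output from $\X$ is within $2\delta/(1-2p)$ of the minimum over $\mathcal H$. Proposition \ref{prop:describe} gives $R_n\le\frac12\Psi(c,T)+O(\delta)+o(1)$, and $\delta$ is arbitrary.

For the lower bound we may assume that $\Psi(c,T)>0$, which implies $g\le T<2g$. Fix $0<\alpha<\Psi(c,T)$, so that $\alpha g+T-g<c$. For small $\delta>0$, the values $a=g-\delta$ and $b=T-g+2\delta$ lie in $(0,1)$ and satisfy
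\[
a<c,\qquad \alpha a+b<c,\qquad a+b>T.
\]
A maximum over $\M$ is at least the average over the ensemble $(\alpha,a,b)$. Proposition \ref{prop:known} and Part 1 of Proposition \ref{prop:unknown} therefore give $R_n\ge\alpha/2-o(1)$. Now let $\alpha$ increase to $\Psi(c,T)$. \eop

The second theorem covers comparable numbers of ratings. Note that $4c(1-c)<1$ for $c>1/2$, so Part 2 always includes some values $c'>c$.

\begin{theorem}
\label{thm:jump}
Fix $c,c'>0$.
\begin{enumerate}
\item If $c<1/2$ and $c'>c$, then $R_n(q_c,q_{c'})=O((\ln n)^{-1/6})$.
\item If $c>1/2$ and $4c'(1-c)<1$, then $R_n(q_c,q_{c'})\to1/2$.
\end{enumerate}
\end{theorem}
\pf In Part 1 we may assume $c'<1/2$, by monotonicity. There are finitely many matrices and finitely many deterministic filters. By the minimax theorem, it suffices to find, for each law of $\M$, a filter with small average regret. We pass from mutual information to prediction error as in \cite{yang}, using the erasure identity of \cite{ashikhmin}.

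Fix a law of $\M$, and let $\Y_{\sim e}$ be $\Y$ without position $e$. If position $e$ is kept with its own probability $s_e$, then
\[
I(\M;\Y)=I(\M;\Y_{\sim e})+s_eI(\M;Z_e|\Y_{\sim e}).
\]
So the derivative of $I(\M;\Y)$ with respect to the common sampling rate is $\sum_eI(\M;Z_e|\Y_{\sim e})$. By Proposition \ref{prop:info} and the mean value theorem, there is a rate $s\in[q_c,q_{c'}]$ at which
\[
\frac1{n^2}\sum_eI(\M;Z_e|\Y_{\sim e})\le\frac{O(D_n)}{n^2(q_{c'}-q_c)}=O\big((\ln n)^{-1/3}\big).
\]
The noise at $e$ is independent of $(\M,\Y_{\sim e})$. Hence, with or without conditioning on $\M$, the posterior mean of $Z_e$ equals $p$ plus $(1-2p)$ times that of $X_e$. Pinsker's inequality gives
\[
\frac1{n^2}\sum_eE\big|\Pr(X_e=1|\Y_{\sim e},\M)-\Pr(X_e=1|\Y_{\sim e})\big|=O\big((\ln n)^{-1/6}\big).
\]
The filter thins its ratings to rate $s$ and compares $\Pr(X_e=1|\Y_{\sim e})$ with $1/2$. Its bit error rate exceeds that of the best rule based on $(\Y_{\sim e},\M)$ by at most twice the last display. Position $e$ is observed with probability $s$, so that rule has bit error rate at most $E\,P_b^*(\M,s)+s\le E\,P_b^*(\M,q_c)+q_{c'}$. This proves Part 1.

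In Part 2, the hypotheses allow us to choose $\alpha\in(0,1)$ with
\[
1-\frac1{2c'}<\alpha<2c-1.
\]
Take $a=b$ slightly above $1/2$, so that $(1+\alpha)a<c$. Then Proposition \ref{prop:known} applies. Also $a+b>1$ and $c'(1-\alpha)<1/2<b$, so Part 2 of Proposition \ref{prop:unknown} applies. On average over this ensemble, the informed estimator has bit error rate $o(1)$, while every filter has bit error rate at least $1/2-o(1)$. \eop

\noindent{\bf Remark:} Take $c=3/4$. A filter with the same number of ratings as the informed estimator, or with $30\%$ more, has limiting regret $1/2$. With $\ln^2n$ ratings per row the limit is $1/3$, with $n^{1/4}$ it is $1/6$, and with $n^{1/2}$ it is zero. For $c\ge1$, no exponent $\theta<1$ gives zero regret.

\medskip
\noindent{\bf Remark:} For matrices with $r$ row clusters and $t$ column clusters, the minimax rate in \cite{gao} has order $(rt+n\ln r+n\ln t)/(qn^2)$ per entry. When $q=q_c$ and $r,t$ are powers of $n$, this is bounded away from zero for every $c$. Such rates therefore do not separate the two parts of Theorem \ref{thm:jump}.

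\medskip
\noindent{\bf Remark:} When $n$ strings are shuffled but their coordinates are not, the critical amount of information for reliable storage at a positive rate is $\ln n$ nats per string \cite{shomorony}, \cite{liu}. The threshold here is half of that, because a cell of the table is addressed jointly by a row and a column. Our pilot rows play a role similar to that of the index symbols in \cite{shomorony}.

\section{Conclusion}
\label{sec:con}

We measured the value of a rating model by the minimax excess bit error rate of a filter that has none. The value is negligible when the ratings in a row can carry less than $\frac12\ln n$ nats. Above this threshold it is as large as possible, and it then decreases with the exponent of the filter's sample size according to the formula of Theorem \ref{thm:main}. The upper bounds hold for all matrices, and they are matched by block constant matrices with two classes of rows.

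Our filters use exhaustive search, and we make no claim about polynomial time. For $1/2<c<1$ and a constant $c'\ge1/(4(1-c))$, our results place the regret only between $1-1/(2c)-o(1)$ and $1/2$. The case $c=1/2$ with constant $c'$, and the case $c'=c<1/2$ with no extra ratings at all, also remain open.

\end{document}
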